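# Limits of Approximate Nash Equilibria under External Habit Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-population limits of open-loop $\epsilon_n$-Nash equilibria in the two consumption games of Bo, Wang and Yu. Agents are identical and have power utility with exponent $p\in(0,1)$. They trade independent stocks with Sharpe ratio $\theta>0$ until time $T$, with no leverage bound uniform in $n$. Under multiplicative habit formation, the average habit converges uniformly to the mean field equilibrium along all such equilibria if and only if $\epsilon_n=o(\exp(-\theta\sqrt{2T\log n}))$. Under linear habit formation, no positive tolerance forces convergence. If $\epsilon_n\gg n^{p-1}$, every feasible continuous habit curve is a limit. For polynomial tolerances $\epsilon_n\ll n^{p-1}$, the deterministic limits are exactly the feasible curves that satisfy an explicit Euler inequality.

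**Mathematics Subject Classification (2020):** 49N80, 91A15, 91A16, 91B42, 91G10

**Keywords:** External habit formation, approximate Nash equilibrium, convergence problem, sharp threshold, superhedging

## 1 Introduction

Habit formation preferences compare current consumption with an average of past consumption, through a difference (Constantinides [9]) or a ratio (Abel [1]). Bo, Wang and Yu [4] combine both forms with the asset specialization of Lacker and Zariphopoulou [20], taking the population's average habit as the benchmark. They find a mean field equilibrium (MFE) in each case. From it they construct approximate Nash equilibria, with stated errors $O(n^{-p/2})$ for linear habits and $O(n^{-1/2})$ for multiplicative habits. Liang and Zhang [21] extend this construction to heterogeneous agents with relative wealth concerns. In a general setting, Djete and Touzi [11] strengthen the sense in which such constructions are approximately optimal.

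These results show that the MFE is one limit of approximate equilibria. To use it as a prediction, one needs to know that there are no others. Lacker [19] and Fischer [13] prove that limits of open-loop $\epsilon_n$-Nash equilibria solve the mean field game, possibly in a weak sense, however slowly $\epsilon_n\to0$. Djete [10] treats interaction through the controls, and Bayraktar and Horikawa [2] give convergence rates with controlled volatility. The theorem in [19] assumes uncontrolled volatility and a coercive control cost, and the one in [10] assumes a compact control set. Neither covers the games in [4]. To our knowledge, the convergence problem for these games has not been studied.

We determine how far the approximation results of [4] can be upgraded to convergence results, for identical agents with $p\in(0,1)$ and Sharpe ratio $\theta>0$. There are two contributions.

(i) For linear habits, no such upgrade is possible (Theorem 4.1). For every positive tolerance, some $\epsilon_n$-Nash equilibria converge to a curve other than the MFE. We identify all deterministic limits at polynomial tolerances on either side of $n^{p-1}$. In particular, if $p<2/3$, *every* feasible continuous curve is a limit at the order $n^{-p/2}$ of [4]. The reason is that an agent must be able to afford the habit in every state. An extremely unlikely spending spree by the others therefore acts as a borrowing constraint. Unlike the punishments in Cardaliaguet and Rainer [7], the spree does not react to deviations.

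(ii) For multiplicative habits, the upgrade is possible exactly when $\epsilon_n=o(\exp(-\theta\sqrt{2T\log n}))$, provided leverage is not bounded uniformly in $n$ (Theorem 4.2). The convergence statement covers asymmetric equilibria with full information. The threshold is the order of the state price density of the luckiest of the $n$ agents, and a side bet of this cost can move the average habit. At tolerance $\exp(-\theta\sqrt{2\tau\log n})$ with $0<\tau<T$, the deterministic limits are exactly the curves that satisfy the consistency condition up to time $\tau$ and a one-sided version of it afterwards.

Several ingredients are classical.

- Superhedging an unspanned claim by changing drifts goes back to El Karoui and Quenez [12]; see Yu [23] for addictive habits in incomplete markets.
- Carroll [8] shows how an unlikely disaster deters borrowing. Decreasing multipliers for borrowing constraints are due to He and Pagès [14].
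- Our side bets are an asymptotic arbitrage in the spirit of Kabanov and Kramkov [15]. Their average is the partition function of the random energy model, whose critical behavior is known [3, 5].
- We use incomplete-market duality [16], a variant of the opportunity process [22], and the exponential test function from quadratic BSDEs [6, 17].

Section 2 sets up the games, and Section 3 describes the MFE and the candidate limits. Section 4 states and proves the two theorems. Section 5 lists what remains open.

## 2 The Market Model

Let $W^1,W^2,\dots$ be independent Brownian motions. In the $n$-player game, $\mathbb F=(\mathcal F_t)_{t\le T}$ is the augmented filtration of $(W^1,\dots,W^n)$. Agent $i$ trades a bond with zero interest rate and a stock with return $\mu\,dt+\sigma\,dW^i_t$. We assume throughout:

$(\mathbf A_h)$: The agents share the parameters $x_0,z_0,\delta,\mu,\sigma>0$, $\alpha\in(0,1]$ and $p\in(0,1)$. In the linear game, $x_0>\alpha z_0T$.

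Put $\theta=\mu/\sigma$ and $B^i_t=W^i_t+\theta t$. An *account* of agent $i$ with initial value $x$ is a progressively measurable pair $(\varphi,C)$ with $C\ge0$, $\int_0^T(\varphi_t^2+C_t)dt<\infty$ and
$$X_t=x+\int_0^t\varphi_s\,dB^i_s-\int_0^tC_s\,ds\ge0 .$$
A *strategy* is an account with $x=x_0$ and $X>0$. The controls of [4] are $\pi=\varphi/(\sigma X)$ and $c=C/X$. Habits are given by
$$dZ^i_t=\delta(C^i_t-Z^i_t)\,dt,\qquad Z^i_0=z_0,\qquad \bar Z^n=\frac1n\sum_{i=1}^nZ^i ,$$
so they are bounded below by $\underline z:=z_0e^{-\delta T}$. With $U(y)=y^p/p$, the linear and multiplicative payoffs are
$$J^l_i=\mathbb E\Big[\int_0^TU(C^i_t-\alpha\bar Z^n_t)\,dt+U(X^i_T)\Big],\qquad J^m_i=\mathbb E\Big[\int_0^TU\Big(\frac{C^i_t}{(\bar Z^n_t)^\alpha}\Big)dt+U(X^i_T)\Big].$$
In the linear game, agent $i$'s strategy is admissible if her *excess consumption* $e^i:=C^i-\alpha\bar Z^n$ is nonnegative. In the multiplicative game all strategies are admissible; Remark 4.2 discusses bounded controls.

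**Definition 2.1.** A profile of admissible strategies is an *$\epsilon$-Nash equilibrium* if no agent gains more than $\epsilon$ from a deviation that is admissible for her. As in the proofs of [4], the consumption processes of the other agents stay fixed.

A *tolerance* is a sequence $\boldsymbol\epsilon=(\epsilon_n)$ of positive numbers tending to zero. For the linear game, let $\mathcal L^l(\boldsymbol\epsilon)$ be the set of deterministic $Z\in C[0,T]$ such that there are $\epsilon_n$-Nash equilibria, for all large $n$, with $\|\bar Z^n-Z\|\to0$ in probability. Here $\|\cdot\|$ is the supremum norm. Define $\mathcal L^m(\boldsymbol\epsilon)$ likewise for the multiplicative game. Both sets are closed, by a diagonal argument.

We use the constants
$$q=\frac1{1-p},\quad a=\frac{q(q-1)\theta^2}{2},\quad\gamma=\frac{q(q+1)\theta^2}{2},\quad b=\alpha pq,\quad\rho=\delta(1-\alpha).$$
Let $\xi^i_t=\exp(-\theta W^i_t-\theta^2t/2)$ and $R^i=(\xi^i)^{-q}$. Then $\mathbb E R^i_t=e^{\gamma t}$ and $\mathbb E[\xi^i_tR^i_t]=e^{at}$. A bar over an agent's variable denotes the average over agents. Unless stated otherwise, $K$ is a constant independent of $n$ and $i$ that may change between lines.

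Let $d\mathbb Q^i=\xi^i_T\,d\mathbb P$. For an account of agent $i$, the process $\Gamma_t=X_t+\int_0^tC_s\,ds$ is a nonnegative $\mathbb Q^i$-local martingale. Hence, for every stopping time $S\le T$,
$$\mathbb E^{\mathbb Q^i}\Big[X_T+\int_S^TC_t\,dt\,\Big|\,\mathcal F_S\Big]\le X_S.\tag{2.1}$$
For $r\in(0,1)$ and $\mathcal F_T$-measurable $H\ge0$, Hölder's inequality gives
$$\mathbb E[H^r|\mathcal F_t]\le e^{K_r(T-t)}\big(\mathbb E^{\mathbb Q^i}[H|\mathcal F_t]\big)^r.\tag{2.2}$$
In particular, $\sup_t\mathbb E\Gamma_t^r\le K_rx^r$. Taking $r=(1+p)/2$ and using Hölder's inequality again, we obtain for every random variable $\Theta\in[0,1]$
$$\mathbb E[\Gamma_T^p\,\Theta]\le Kx^p(\mathbb E\Theta)^{\frac{1-p}{1+p}},\qquad\int_s^TC_t^p\,dt\le(T-s)^{1-p}\,\Gamma_T^p.\tag{2.3}$$

## 3 Mean Field Game Problems

### 3.1 Habit curves under linear habit formation

For integrable $f$, write
$$\mathcal H[f]_t=z_0e^{-\rho t}+\delta\int_0^te^{-\rho(t-s)}f_s\,ds .$$
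In the linear game, $\bar Z^n=\mathcal H[\bar e]$. In the MFE of [4, Section 3.1], excess consumption is $\lambda R^i_t$ and terminal wealth is $\lambda R^i_T$. The equilibrium habit is thus $\bar Z^l=\mathcal H[\lambda e^{\gamma t}]$, where $\lambda>0$ is determined by
$$\lambda\Big(\int_0^Te^{at}dt+e^{aT}\Big)+\alpha\int_0^T\bar Z^l_t\,dt=x_0.$$

We introduce the set of *feasible curves* and a subset of it:
$$\mathcal Z=\Big\{Z\in C[0,T]:\ Z_0=z_0,\ e^{\rho t}Z_t\text{ is nondecreasing},\ \alpha\int_0^TZ_t\,dt\le x_0\Big\},$$
$$\mathcal Z^\uparrow=\big\{Z\in\mathcal Z:\ Z=\mathcal H[e^{\gamma t}k_t]\text{ for some integrable nondecreasing }k\ge0\text{ on }[0,T)\big\}.$$
The second condition is an Euler inequality: mean excess consumption grows at rate at least $\gamma$. Both sets are convex, infinite-dimensional, and contain $\bar Z^l$. To each $Z\in\mathcal Z$ we associate the finite atomless measure $\nu^Z(dt)=(dZ_t+\rho Z_t\,dt)/\delta$.

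**Lemma 3.1.** *Every $Z\in\mathcal Z$ is a uniform limit of curves $\mathcal H[f]$ such that $f\ge0$ is continuous, $f$ vanishes on some $[0,s]$ with $0<s<T$, and $\alpha\int_0^T\mathcal H[f]_t\,dt<x_0$. If $Z\in\mathcal Z^\uparrow$, one can take $e^{-\gamma t}f_t$ nondecreasing.*

*Proof.* Mixing $Z$ with a small multiple of $\mathcal H[0]$ makes the budget inequality strict, because $\alpha z_0T<x_0$. Let $F(t)=\int_0^te^{-\gamma v}\nu^Z(dv)$, with $F=0$ at negative times. Put
$$f_t=e^{\gamma t}\,\frac{F(t-s)-F(t-2s)}{s}.$$
As $s\to0$, we have $\int_0^te^{-\gamma v}f_v\,dv\to F(t)$ uniformly. Integration by parts gives $\mathcal H[f]\to Z$. If $Z\in\mathcal Z^\uparrow$, then $F$ is convex, which proves the last claim. ∎

### 3.2 Habit curves under multiplicative habit formation

Let $J(\mathbf u;Z)$ be the multiplicative payoff of a strategy $\mathbf u$ when $\bar Z^n$ is replaced by a given process $Z$. For a positive continuous deterministic $Z$, put
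$$\lambda^Z=x_0\Big/\Big(\int_0^Te^{at}Z_t^{-b}dt+e^{aT}\Big).$$
The best response to $Z$ has $C_t=\lambda^ZZ_t^{-b}R^i_t$ and $X_T=\lambda^ZR^i_T$ [4, Lemma 3.2]. Its marginal utility is a constant multiple of $\xi^i$, so by (2.1) it is optimal among all $\mathbb F$-strategies.

Define the *defect* of $Z$ by
$$D^Z_t=Z_t-z_0-\delta\int_0^t\big(\lambda^Ze^{\gamma s}Z_s^{-b}-Z_s\big)ds .$$
The consistency condition of the mean field game is $D^Z\equiv0$. Let $\mathcal D$ be the set of continuous nondecreasing functions $D$ with $D_0=0$.

**Lemma 3.2.** *Each $D\in\mathcal D$ is the defect of exactly one positive continuous curve $Z[D]$. The map $D\mapsto Z[D]$ is continuous in the supremum norm.*

*Proof.* For $\lambda\ge0$, consider
$$dZ_t=\delta\big(\lambda e^{\gamma t}Z_t^{-b}-Z_t\big)dt+dD_t,\qquad Z_0=z_0.\tag{3.1}$$
Positive solutions stay above $\underline z$, where the drift is Lipschitz. So there is a unique positive solution. It is continuous in $(\lambda,D)$ and nondecreasing in $\lambda$. Its defect is $D$ exactly when
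$$\Lambda:=\lambda\int_0^Te^{at}Z_t^{-b}dt+\lambda e^{aT}$$
equals $x_0$. By (3.1) and integration by parts,
$$\delta(\Lambda-\lambda e^{aT})=e^{(a-\gamma)T}Z_T-z_0+(\gamma-a+\delta)\int_0^Te^{(a-\gamma)t}Z_t\,dt-\int_0^Te^{(a-\gamma)t}dD_t .$$
Since $\gamma>a$, the right side is nondecreasing in $\lambda$. Thus $\Lambda$ increases from $0$ with slope at least $e^{aT}$. The equation $\Lambda=x_0$ therefore has a unique root, and this root is continuous in $D$. ∎

The MFE of [4] is $\bar Z^m=Z[0]$. Let $\Lambda(t,z,\lambda)$ denote the quantity $\Lambda$ above when $D=0$, equation (3.1) starts from $z$ at time $t$, and the integral runs over $[t,T]$. This function is smooth on $[0,T]\times(0,\infty)^2$. The same argument and the flow property give
$$\partial_\lambda\Lambda\ge e^{aT},\qquad\partial_t\Lambda+\delta(\lambda e^{\gamma t}z^{-b}-z)\,\partial_z\Lambda+\lambda e^{at}z^{-b}=0.\tag{3.2}$$

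## 4 Approximate Nash Equilibria in n-player Games

### 4.1 Limits under linear habit formation

**Theorem 4.1.** *Assume $(\mathbf A_h)$ and let $\boldsymbol\epsilon$ be a tolerance.*

*(i) If $n^{1-p}\epsilon_n\to\infty$, then $\mathcal L^l(\boldsymbol\epsilon)=\mathcal Z$.*

*(ii) If $n^{1-p}\epsilon_n\to0$, then $\mathcal L^l(\boldsymbol\epsilon)\subseteq\mathcal Z^\uparrow$. Equality holds if, in addition, $\epsilon_n\ge n^{-r}$ for some $r$ and all large $n$.*

*(iii) For every tolerance, $\mathcal L^l(\boldsymbol\epsilon)$ contains the curve $z_0e^{-\rho t}$, which differs from $\bar Z^l$.*

The proof uses three lemmas. The first expresses a deviation as saving or borrowing.

Fix an admissible profile and an agent $i$, and mark quantities after her deviation by primes. A deviation is determined by $\varphi'$ and $e'\ge0$, because $C'=e'+\alpha\bar Z'$ turns the habit equation into a linear ODE. Define
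$$\rho_n=\delta\Big(1-\frac\alpha n\Big),\qquad\beta_t=\alpha\int_t^Te^{-\rho_n(s-t)}ds,\qquad\chi_t=1+\frac{\delta\beta_t}n,$$
$$V=\bar Z'-\bar Z^n,\qquad\Delta=X'-X^i-\beta V .$$
The function $\chi$ is nonincreasing and takes values in $[1,1+\delta T/n]$.

**Lemma 4.1.** *We have $\Delta_0=0$, $\Delta_T=X'_T-X^i_T$ and*
$$d\Delta_t=(\varphi'_t-\varphi^i_t)\,dB^i_t+\chi_t(e^i_t-e'_t)\,dt.\tag{4.1}$$
*An admissible deviation satisfies $X^i+\Delta\ge0$. A deviation with $\Delta\ge0$ is admissible.*

*Proof.* Equation (4.1) follows from
$$C'-C^i=e'-e^i+\alpha V,\qquad\dot V=-\rho_nV+\tfrac\delta n(e'-e^i),\qquad\dot\beta=\rho_n\beta-\alpha .$$

Next, $\frac d{dt}\bar Z'\ge-\rho_n\bar Z'$. Hence $\bar Z'>0$ and $\int_t^TC'_s\,ds\ge\beta_t\bar Z'_t$. For an admissible deviation, (2.1) gives $X'\ge\beta\bar Z'$, and so $X^i+\Delta=X'-\beta V\ge0$.

The same argument applied to the original strategy gives $X^i\ge\beta\bar Z^n$. If $\Delta\ge0$, it follows that $X'\ge\beta\bar Z'>0$ on $[0,T)$ and $X'_T\ge X^i_T>0$. ∎

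The second lemma shows that the other agents can prevent borrowing at arbitrarily small cost. Fix $Z\in\mathcal Z$. Fix also an account that is a functional of the owner's Brownian motion alone, with initial value $y$. Write $\hat X^j$ and $\hat e^j$ for the wealth and consumption of agent $j$'s copy. Suppose that $g>0$ satisfies
$$y\le g,\qquad\alpha\int_0^T(Z_t+g)\,dt+3g\le x_0.\tag{4.2}$$
With $\inf\emptyset=\infty$, put
$$\hat Z^n=\mathcal H\Big[\frac1n\sum_j\hat e^j\Big],\qquad\tau_0=\inf\{t\le T:\hat Z^n_t\ge Z_t+g\},\qquad\tilde e^j_t=\hat e^j_t\mathbf 1_{\{t<\tau_0\}} .$$
The largest gain from saving, given an extra endowment $\eta$, is
$$G_n(\eta)=\sup\ \mathbb E\Big[\int_0^T\big(U(e'_t)-U(\tilde e^i_t)\big)dt+U(\hat X^i_T+\Sigma_T)-U(\hat X^i_T)\Big].\tag{4.3}$$
The supremum is over $i$, $\varphi$ and $e'\ge0$ such that
$$\Sigma_t:=\eta+\int_0^t\varphi_s\,dB^i_s+\int_0^t\chi_s(\tilde e^i_s-e'_s)\,ds\ge0\quad\text{on }[0,T].$$

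**Lemma 4.2.** *For every $n\ge2$ and $\eta\in(0,g)$, there is a $(G_n(\eta)+\eta)$-Nash equilibrium with $\mathbb P(\bar Z^n\not\equiv\hat Z^n)\le\mathbb P(\tau_0\le T)+\eta$.*

*Proof.* **Step 1: a base profile.** Agent $j$ holds the account $\hat X^j$ and a fund worth $A^j_t=g\exp(B^j_t-t/2)$. She keeps the rest in cash and chooses excess consumption $\tilde e^j$.

The resulting average habit $\tilde Z$ equals $\hat Z^n$ until $\tau_0$ and then decays at rate $\rho$. Since $e^{\rho t}Z_t$ is nondecreasing, $\tilde Z\le Z+g$. Her wealth is
$$\tilde X^j_t=\hat X^j_t+A^j_t+\int_0^t(\hat e^j_s-\tilde e^j_s)\,ds+x_0-y-g-\alpha\int_0^t\tilde Z_s\,ds .$$
By (4.2),
$$\tilde X^j_t\ge\hat X^j_t+A^j_t+g+\alpha\int_t^T(Z_s+g)\,ds.\tag{4.4}$$

**Step 2: the spree.** Take $h\in(0,T)$ and put $c_h=\alpha\delta e^{-\rho T}h^2/4$. Take $L>\max(1+T/c_h,\,2x_0/g)$. Let $\tau_1$ be the first time $t\le T-h$ at which the second smallest of the $\tilde X^j_t$ is at least $L$ times the smallest. Set $\tau_1=\infty$ if there is no such time. Also let
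$$S=\inf\{t:\max_j\tilde X^j_t\ge Lg/2\}\wedge(T-h).$$
At time $\tau_1$, all agents except the poorest have wealth at least $Lg$. Therefore $0<S<\tau_1$.

Our profile follows the base profile until $\tau_1$. At that time everyone sells all stock. Let $w$ be the wealth of the poorest agent. Her excess consumption is zero from then on. The others adopt a common constant excess rate, chosen so that
$$\alpha\int_{\tau_1}^T\bar Z^n_t\,dt=w-\eta/3.\tag{4.5}$$
The left side is affine in this rate, with slope at least $c_h$. At rate zero it is at most $w-g$, by (4.4). So the required rate lies in $[0,w/c_h]$. Since $L>1+T/c_h$, everyone ends with wealth at least $\eta/3$. The profile is admissible.

**Step 3: every admissible deviation has $\Delta\ge-\eta$ on $[0,S]$.** First suppose that $\tau_1<\infty$ and that $\tilde X^i_{\tau_1}$ is the smallest wealth. After $\tau_1$ we have $e'\ge0=e^i$, so $\dot V\ge-\rho_nV$. With (4.5), this gives
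$$\int_{\tau_1}^TC'_t\,dt\ge X^i_{\tau_1}-\eta/3+\beta_{\tau_1}V_{\tau_1}.$$
By (2.1), $\Delta_{\tau_1}\ge-\eta/3$ on this event.

Now fix $t<T-h$ and work on $\{t<S\}$. Let $S'$ be the first time $v\ge t$, capped at $T-h$, at which
$$|\hat X^i_v-\hat X^i_t|+|A^i_v-A^i_t|+\int_t^v(\chi_s\hat e^i_s+Z_s+g)\,ds=\eta/3 .$$
Then $S'>t$, and $S'$ depends only on $W^i$. On $[t,S']$ we have $|\tilde X^i-\tilde X^i_t|\le\eta/3$, and hence $\tilde X^i<Lg$. This has two consequences:

- If $\tau_1\le S'$, then agent $i$ is the poorest at $\tau_1$.
- If $A^j_{S'}\ge L^2g$ for all $j\ne i$, then $\tau_1\le S'$.

Let $\mathbb Q_m\sim\mathbb P$ make $B^i$ and the processes $W^j_v-m(v-t)^+$, $j\neq i$, independent Brownian motions. The conditional joint law of $S'$ and these Brownian motions does not depend on $m$. By the second consequence, $\mathbb Q_m(\tau_1\le S'\,|\,\mathcal F_t)\to1$ as $m\to\infty$.

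The process $\Xi=X^i+\Delta$ is nonnegative by Lemma 4.1. By (4.1), on $[t,\tau_1\wedge S']$ it is dominated by the $\mathbb Q_m$-local martingale $\Xi_t+\eta/3+\int_t^\cdot\varphi'\,dB^i$. On $\{\tau_1\le S'\}$ we have $\Xi_{\tau_1}\ge X^i_t-2\eta/3$. Hence
$$\Xi_t+\eta/3\ge(X^i_t-2\eta/3)\,\mathbb Q_m(\tau_1\le S'\,|\,\mathcal F_t).$$
Letting $m\to\infty$ gives $\Delta_t\ge-\eta$. Continuity extends this to $[0,S]$.

**Step 4: the gain from a deviation.** By Step 3, $\Sigma=\eta+\Delta_{\cdot\wedge S}$ is allowed in (4.3), with excess consumption $e'$ before $S$ and $\tilde e^i$ afterwards. Put $\Pi=U(\hat X^i_T+\Sigma_T)-U(\hat X^i_T)\ge0$. The gain is then at most
$$G_n(\eta)+\mathbb E\Big[\int_S^TU(e'_t)\,dt+U(X'_T)-U(X^i_T)-\Pi\Big].\tag{4.6}$$
By (2.3), the event $\{S<T-h\}$ contributes at most $K\,\mathbb P(S<T-h)^{(1-p)/(1+p)}$ to the expectation.

On $\{S=T-h\}\in\mathcal F_{T-h}$ no spree occurs, so $X^i=\tilde X^i$. There the integral contributes at most $Kh^{1-p}$. By (2.1) and (2.2), we may replace $X'_T$ by $X'_{T-h}$ at a cost of at most $Kh$. Since $\beta_{T-h}\le h$ and $V\le\delta\Gamma'_T$,
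$$X'_{T-h}\le\tilde X^i_T+\Sigma_T+|\tilde X^i_T-\tilde X^i_{T-h}|+\delta h\Gamma'_T .$$
The function $U$ is subadditive and concave, and $\tilde X^i_T\ge\hat X^i_T$. Therefore
$$U(X'_{T-h})-U(\tilde X^i_T)-\Pi\le U(|\tilde X^i_T-\tilde X^i_{T-h}|)+U(\delta h\Gamma'_T).$$

The base profile does not depend on $h$ or $L$. By path continuity and the moment bound after (2.2), the right side has expectation tending to zero as $h\to0$, uniformly over deviations. For fixed $h$, we have $\mathbb P(S<T-h)\to0$ as $L\to\infty$. Choose $h$ small and then $L$ large. Both the expectation in (4.6) and $\mathbb P(\tau_1<\infty)$ are then at most $\eta$. ∎

Saving, on the other hand, cannot be prevented. The third lemma shows that this restricts the limit once $\epsilon_n\ll n^{p-1}$. This is the marginal utility of an agent whose consumption is of order $n$.

**Lemma 4.3.** *Suppose that $n^{1-p}\epsilon_n\to0$ and $Z\in\mathcal L^l(\boldsymbol\epsilon)\cap\mathcal Z$. Then $\nu^Z(I+u)\ge e^{\gamma u}\nu^Z(I)$ for every $u\in(0,T)$ and every interval $I\subset[0,T-u]$.*

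*Proof.* By subdividing, we may assume that $I$ has length less than $u$. Write $\nu=\nu^Z$. Since $\bar Z^n=\mathcal H[\bar e]$, the integral of $\bar e$ over any interval converges in probability to the $\nu$-measure of that interval. Define
$$\nu_*=\nu([0,T])+1,\qquad S=\inf\Big\{t\le T:\int_0^t\bar e_s\,ds\ge\nu_*\Big\},\qquad H=\frac{4n\nu_*}u .$$
The event $\Omega_n=\{S=\infty\}$ has probability tending to one, and $\epsilon_nH^{1-p}\to0$.

**Step 1: rates above $H$ carry no mass.** Let
$$s^i=\int_I(e^i_t-H)^+\mathbf 1_{\{t<S\}}\,dt,$$
so that $\bar s\le\nu_*$. Agent $i$ can forgo this consumption, hold it in cash, and add the rate $s^i/u$ on $[T-u,T]$. Since $\chi$ is nonincreasing, $\Delta\ge0$, and the deviation is admissible.

Her loss is at most $H^{p-1}s^i$. On $\Omega_n$, Jensen's inequality bounds her later gain from below by
$$\frac{s^i}u\int_{T-u}^T\Big(e^i_t+\frac{s^i}u\Big)^{p-1}dt\ge s^i\,(H/2)^{p-1}.$$
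Averaging the Nash inequalities gives $2^{1-p}\,\mathbb E[\bar s\,\mathbf 1_{\Omega_n}]-\mathbb E\bar s\le\epsilon_nH^{1-p}$. Hence $\mathbb E\bar s\to0$. With $f^i_t=(e^i_t\wedge H)\mathbf 1_{\{t<S\}}$, bounded convergence now yields
$$\mathbb E\int_I\bar f_t\,dt\to\nu(I).\tag{4.7}$$

**Step 2: postponing consumption.** The ratio $\varrho^i_t=R^i_{t+u}/R^i_t$ is independent of $\mathcal F_t$ and has mean $e^{\gamma u}$. One unit invested over $[t,t+u]$ with $\varphi=(q+1)\theta X$ returns $e^{-\gamma u}(\varrho^i_t)^{2-p}$.

Fix $\eta\in(0,1)$. At each $t\in I$, agent $i$ lowers her excess consumption by $\eta H^{p-1}(f^i_t)^{2-p}$, which is at most $\eta f^i_t$. She invests the saving as above. At time $t+u$ she raises her excess consumption by
$$\eta H^{p-1}e^{-\gamma u}(f^i_t\varrho^i_t)^{2-p}\le\eta f^i_t(\varrho^i_t)^{2-p}.$$
Again $\Delta\ge0$, because $\chi_{t+u}\le\chi_t$.

Measured in units of $\eta H^{p-1}$, her loss at $t$ is at most $(1-\eta)^{p-1}f^i_t$. Her gain at $t+u$ is nonnegative. By concavity and the inequality $x^{2-p}y^{p-1}\ge(2-p)x-(1-p)y$, that gain is also at least
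$$e^{-\gamma u}\Big[(2-p)f^i_t\varrho^i_t-(1-p)\big(e^i_{t+u}+\eta f^i_t(\varrho^i_t)^{2-p}\big)\Big].$$
We use this bound on $\Omega_n$ and zero elsewhere.

The variable $\frac1n\sum_i\int_If^i_t\varrho^i_t\,dt$ has mean $e^{\gamma u}\,\mathbb E\int_I\bar f_t\,dt$. It is bounded in $L^2$, by Cauchy–Schwarz and $\int_I\bar f_t\,dt\le\nu_*$. So restricting it to $\Omega_n$ changes its mean by $o(1)$. Averaging the Nash inequalities and using (4.7), we obtain in the limit
$$(2-p)\nu(I)-(1-p)e^{-\gamma u}\nu(I+u)-K\eta-(1-\eta)^{p-1}\nu(I)\le0 .$$
Let $\eta\to0$. ∎

*Proof of Theorem 4.1.* **Upper inclusions.** In any admissible profile, $e^{\rho t}\bar Z^n_t$ is nondecreasing. Moreover, $\mathbb E^{\mathbb Q^1}[\alpha\int_0^T\bar Z^n_t\,dt]\le x_0$ by (2.1). Fatou's lemma gives $\mathcal L^l(\boldsymbol\epsilon)\subseteq\mathcal Z$.

If $n^{1-p}\epsilon_n\to0$, Lemma 4.3 shows that the measure $e^{-\gamma t}\nu^Z(dt)$ does not decrease under shifts to the right. Its distribution function is continuous and midpoint convex, hence convex. Thus $Z\in\mathcal Z^\uparrow$.

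For the reverse inclusions, closedness allows us to assume that $Z=\mathcal H[f]$ is as in Lemma 3.1, with $f=0$ on $[0,s]$. Fix $g$ satisfying the second inequality in (4.2). We apply Lemma 4.2 with $\eta=\epsilon_n^{2/p}$. It suffices to choose the account so that $y\le g$, $\|\hat Z^n-Z\|\to0$ in probability, and $G_n(\eta)=o(\epsilon_n)$.

**Part (iii).** Take $f=0$ and the zero account. Then $\hat Z^n=Z$, and $G_n(\eta)\le K\eta^p$ by (2.3).

**Part (i).** Put $P_n=(n\epsilon_n^{-q})^{1/2}$. Then $P_n\to\infty$, $P_n=o(n)$ and $P_n^{p-1}=o(\epsilon_n)$. Choose $w_n\to\infty$ with $\mathbb P(W^1_s>w_n)=1/P_n$, and define
$$M^j=P_n\mathbf 1_{\{W^j_s>w_n\}},\qquad\hat e^j_t=M^jf_t,\qquad\hat X^j_t=\mathbb E^{\mathbb Q^j}[M^j|\mathcal F_t]\int_t^Tf_v\,dv .$$
This is an account by martingale representation. Its cost satisfies $y\le Ke^{-\theta w_n}\to0$. Also $\mathbb E\|\hat Z^n-Z\|^2\le KP_n/n\to0$.

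For a competitor in (4.3), let $\Gamma_t=\Sigma_t+\int_0^t\chi_ve'_v\,dv$. There is no income before time $s$, and total income is at most $KM^i$. Hence
$$\mathbb E^{\mathbb Q^i}\Gamma_s\le\eta,\qquad\mathbb E^{\mathbb Q^i}[\Gamma_T|\mathcal F_s]\le\Gamma_s+KM^i .$$
By (2.2),
$$G_n(\eta)\le K\,\mathbb E\Gamma_T^p\le K\big(\eta^p+\mathbb E(M^i)^p\big)=K\big(\epsilon_n^2+P_n^{p-1}\big)=o(\epsilon_n).$$

**Part (ii).** Now $k_t=e^{-\gamma t}f_t$ is continuous and nondecreasing. For a fixed $w$, let $M^j$ be the multiple of $\mathbf 1_{\{W^j_s>w\}}$ that satisfies $\mathbb E[M^jR^j_s]=e^{\gamma s}$. Take the account that replicates
$$\hat e^j_t=M^jk_t\chi_t^{-q}R^j_t,\qquad\hat X^j_T=M^jk_TR^j_T .$$
Its cost is at most a constant, independent of $w$, times $\mathbb E[\xi^j_sM^jR^j_s]\le e^{\gamma s-\theta w}$. Fix $w$ so large that $y\le g$.

The processes $\hat e^j$ are i.i.d. with mean $f_t+O(1/n)$, and each of their moments is bounded uniformly in $t$ and $n$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\|\hat Z^n-Z\|^{2r}=O(n^{-r})$ for every $r\ge1$. So $\mathbb P(\tau_0\le T)$ decays faster than any power of $n$.

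To bound $G_n(\eta)$, put $Y_t=\xi^i_t(M^ik_t+\eta)^{p-1}$. The second factor is adapted, continuous and nonincreasing. Consequently,
$$Y_t\Sigma_t+\int_0^tY_v\chi_v(e'_v-\tilde e^i_v)\,dv$$
is a local supermartingale with an integrable lower bound. Its terminal expectation is at most $Y_0\eta=\eta^p$.

Let $e^\circ=\hat e^i+\eta\chi^{-q}R^i$ and $X^\circ=\hat X^i_T+\eta R^i_T$. Then $U'(e^\circ)=\chi Y$ and $U'(X^\circ)=Y_T$. Concavity gives
$$U(e')\le U(e^\circ)+\chi Y(e'-\tilde e^i),\qquad U(\hat X^i_T+\Sigma_T)\le U(X^\circ)+Y_T\Sigma_T .$$
By subadditivity of $U$ and Cauchy–Schwarz,
$$G_n(\eta)\le K\eta^p+K\,\mathbb P(\tau_0\le T)^{1/2}=o(\epsilon_n).\qquad∎$$

**Remark 4.1.** The stopping time $\tau_0$ keeps the base profile solvent. The profile (5.4) of [4] has no such cap. Its terminal wealth is $\lambda R^i_T-\alpha\int_0^T(\bar Z^n_t-\bar Z^l_t)\,dt$. For $n\ge2$ this is negative with positive probability, because the integral is unbounded given $W^i$. For this reason we have not used [4, Theorem 5.1].

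### 4.2 Limits under multiplicative habit formation

Define
$$r_n(t)=\exp\big(-\theta\sqrt{2t\log n}\big).$$
For fixed $t$, every negative power of $n$ is $o(r_n(t))$.

**Theorem 4.2.** *Assume $(\mathbf A_h)$, with no bound on the controls that is uniform in $n$. Let $\boldsymbol\epsilon$ be a tolerance.*

*(i) If $\epsilon_n/r_n(T)\to0$, then $\|\bar Z^n-\bar Z^m\|\to0$ in probability along every sequence or subsequence of $\epsilon_n$-Nash equilibria.*

*(ii) Otherwise, there are $\epsilon_n$-Nash equilibria along a subsequence for which $\bar Z^n_T$ converges in probability to a constant larger than $\bar Z^m_T$.*

*(iii) If $(\log\epsilon_n)^2/(2\theta^2\log n)\to\tau\in[0,T)$, then*
$$\mathcal L^m(\boldsymbol\epsilon)=\{Z[D]:\ D\in\mathcal D,\ D=0\text{ on }[0,\tau]\}.$$

The difficulty in (i) is that $\bar Z^n$ may depend on all the noises in an arbitrary way. We first construct a single Lagrange multiplier that serves almost all agents at once.

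**Lemma 4.4.** *Let $Z\ge\underline z$ be continuous and adapted. There is a continuous martingale $N$ with values in $[N_-,N_+]\subset(0,\infty)$ such that*
$$\int_0^Te^{at}Z_t^{-b}N_t^{-q}\,dt+e^{aT}N_T^{-q}=x_0\quad\text{a.s.}\tag{4.8}$$
*The constants $N_\pm$ do not depend on $n$ or $Z$. Each agent $i$ has a strategy $\mathbf u^{*i}$ with $C^{*i}=Z^{-b}N^{-q}R^i$ and $X^{*i}_T=N_T^{-q}R^i_T$.*

*Proof.* The process $v_t=e^{at}Z_t^{-b}$ is bounded. Consider
$$\ell_t=\mathbb E\Big[e^{aT/q}+\frac1q\int_t^Tv_s(\ell_s\vee1)^{1-q}\,ds\,\Big|\,\mathcal F_t\Big].$$
The driver is bounded and Lipschitz, so Picard iteration gives a continuous solution with $1\le\ell\le K$. Put
$$x_t=x_0\exp\Big(-\int_0^tv_s\ell_s^{-q}ds\Big),\qquad N=\ell\,x^{-1/q}.$$
Then $dN=x^{-1/q}(d\ell+q^{-1}v\ell^{1-q}dt)$, so $N$ is a martingale with the required bounds. Moreover, $\dot x=-vN^{-q}$ and $x_T=e^{aT}N_T^{-q}$, which proves (4.8). The strategy has wealth $X^{*i}_t=x_te^{-at}R^i_t$ and exposure $\varphi=q\theta X^{*i}$. ∎

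**Lemma 4.5.** *Take $\epsilon_n$-Nash equilibria, and let $N$ be given by Lemma 4.4 with $Z=\bar Z^n$. Put*
$$\zeta^n_t=\bar C_t-e^{\gamma t}(\bar Z^n_t)^{-b}N_t^{-q}.$$
*Then $\int_0^T(\zeta^n_s)^-ds\to0$ in probability. If $t\in(0,T]$ and $\epsilon_n/r_n(t)\to0$, then $\int_0^t|\zeta^n_s|\,ds\to0$ in probability.*

*Proof.* **Step 1: removing each agent's own noise.** Write $N=N_0+\sum_jI^j$, where $I^j$ is a stochastic integral with respect to $W^j$. By orthogonality, $\sum_j\mathbb E(I^j_T)^2\le N_+^2$.

Let $N^i$ be $N-I^i$, stopped when $|I^i|$ first reaches $N_-/2$. This martingale is orthogonal to $W^i$ and takes values in $[N_-/2,2N_+]$. Whether or not it is stopped, $\|N^i-N\|\le K\|I^i\|$. With $d_i=(\mathbb E\|N^i-N\|^2)^{1/2}$, Doob's inequality gives
$$\frac1n\sum_id_i\le Kn^{-1/2}.\tag{4.9}$$

**Step 2: duality.** Define
$$Y=\xi^iN^i,\qquad\hat C^i=(\bar Z^n)^{-b}Y^{-q},\qquad\hat X=Y_T^{-q},\qquad\psi(r)=r-1-\frac{r^p-1}p\ge0 .$$
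Expanding the utility around $(\hat C^i,\hat X)$ shows that, up to a finite additive constant independent of $\mathbf u$, the payoff $J(\mathbf u;\bar Z^n)$ equals
$$\mathbb E\Big[\int_0^TY_tC_t\,dt+Y_TX_T\Big]-\mathbb E\Big[\int_0^TY_t\hat C^i_t\,\psi\Big(\frac{C_t}{\hat C^i_t}\Big)dt+Y_T\hat X\,\psi\Big(\frac{X_T}{\hat X}\Big)\Big].\tag{4.10}$$
The process $YX+\int_0^\cdot YC\,dt$ is a nonnegative local martingale. So the first expectation is at most $x_0N_0$. Equality holds for $\mathbf u^{*i}$, for which this process has an integrable supremum. For $\mathbf u^{*i}$ the argument of $\psi$ is $(N^i/N)^q$, so the second expectation is at most $Kd_i$.

If agent $i$ deviates to $\mathbf u^{*i}$, the average habit rises by at most $\frac\delta n\int_0^TC^{*i}_t\,dt$. The map $z\mapsto z^{-\alpha p}$ is decreasing and Lipschitz on $[\underline z,\infty)$. Her payoff after deviating is therefore at least $J(\mathbf u^{*i};\bar Z^n)-K/n$. Her equilibrium payoff is $J(\mathbf u^i;\bar Z^n)$, where $\mathbf u^i$ is her equilibrium strategy. The Nash inequality, (4.9) and (4.10) give
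$$\mathbb E\Psi_n\le K(\epsilon_n+n^{-1/2}),\qquad\Psi_n:=\frac1n\sum_i\int_0^T\xi^i_t\hat C^i_t\,\psi\Big(\frac{C^i_t}{\hat C^i_t}\Big)dt.\tag{4.11}$$

**Step 3: removing the state prices.** By (4.9) and $\mathbb E|\bar R_t-e^{\gamma t}|\le Kn^{-1/2}$,
$$\mathbb E\int_0^T\Big|\zeta^n_t-\frac1n\sum_i(C^i_t-\hat C^i_t)\Big|dt\to0 .$$
The function $\psi$ is convex and vanishes only at $1$. So for each $\eta>0$ there is $K_\eta$ with $|r-1|\le\eta+K_\eta\psi(r)$ for all $r\ge0$. It follows that
$$(\hat C^i-C^i)^+\le\hat C^i\mathbf 1_{\{\xi^i<\eta\}}+\eta\hat C^i+\eta^{-1}K_\eta\,\xi^i\hat C^i\psi(C^i/\hat C^i).\tag{4.12}$$
Use $\hat C^i\le KR^i$ and (4.11), and let $n\to\infty$ and then $\eta\to0$. This proves the first claim.

For the second claim,
$$\frac1n\sum_i\int_0^t|C^i_s-\hat C^i_s|\,ds\le K\eta\int_0^T\bar R_s\,ds+K_\eta\Psi_n\max_{i\le n,\ s\le t}\frac1{\xi^i_s}.$$
By the reflection principle and a union bound,
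$$\mathbb P\Big(\max_{i\le n,\ s\le t}W^i_s>\sqrt{2t\log n}\Big)\le(\log n)^{-1/2}.$$
Outside this event, $\max_{i,s}1/\xi^i_s\le K/r_n(t)$. Finally, $\mathbb E\Psi_n/r_n(t)\to0$ by (4.11). ∎

The next lemma shows that a pathwise budget identity forces the multiplier to be asymptotically constant. This rules out random limits.

**Lemma 4.6.** *For each $n$, let $N$ be a continuous martingale and let $F$ satisfy $dF=u\,dN+v\,d\langle N\rangle$. Suppose that $|N|$, $|F|$, $|u|$, $|u|^{-1}$ and $|v|$ are bounded uniformly in $n$. If $F_T\to0$ in probability, then $F_0\to0$ and $\mathbb E\|N-N_0\|^2\to0$.*

*Proof.* Choose a constant $\omega>0$ with $2|v|\le\omega u^2$. The function $\Phi(x)=e^{\omega|x|}-1-\omega|x|$ is $C^2$ and satisfies $\Phi''-\omega|\Phi'|=\omega^2$. Itô's formula gives
$$\mathbb E\Phi(F_T)\ge\Phi(F_0)+\frac{\omega^2}2\,\mathbb E\int_0^Tu_t^2\,d\langle N\rangle_t .$$
The left side tends to zero by bounded convergence. Doob's inequality completes the proof. ∎

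Our examples add a small side account to the mean field best response.

**Lemma 4.7.** *Fix a deterministic continuous $Z\ge\underline z$. Let each agent use the best response to $Z$ scaled by $1-\eta_n/x_0$, together with a side account of initial value $\eta_n<x_0$. Suppose that*
$$\bar Z^n\ge Z-K\eta_n-\Theta_n\ \text{ on }[0,T],\qquad\bar Z^n\le Z+K\eta_n+\Theta_n\ \text{ on }[0,T-1/n],$$
*where $\Theta_n\ge0$ and $\mathbb E\Theta_n\le Kn^{-c}$ for some $c>0$. Then the profile is a $K'(\eta_n+n^{-c'})$-Nash equilibrium. The constants $K',c'>0$ depend only on $K$, $c$ and the model.*

*Proof.* Put $\Theta=1\wedge(\Theta_n+\|Z^i\|/n)$. Since $\|Z^i\|\le z_0+\delta\Gamma^i_T$, we have $\mathbb E\Theta\le K(n^{-c}+n^{-p})$.

After any deviation of agent $i$, the average habit satisfies $\bar Z'\ge\underline z\vee(\bar Z^n-Z^i/n)$. Hence $(\bar Z')^{-\alpha p}\le Z^{-\alpha p}+K(\eta_n+\Theta)$. By (2.3), her payoff after deviating is at most
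$$\sup_{\mathbf u}J(\mathbf u;Z)+K(\eta_n+n^{-c'}).$$

Without a deviation, $(\bar Z^n)^{-\alpha p}\ge Z^{-\alpha p}-K(\eta_n+\Theta)$ on $[0,T-1/n]$. By (2.3), the remaining interval affects the payoff by at most $Kn^{p-1}$. Her payoff is thus at least
$$(1-\eta_n/x_0)^p\sup_{\mathbf u}J(\mathbf u;Z)-K(\eta_n+n^{-c'}).\qquad∎$$

*Proof of Theorem 4.2.* **Part (i).** Take $N$ as in Lemma 4.5, and let $\tilde Z$ solve
$$d\tilde Z_t=\delta\big(e^{\gamma t}N_t^{-q}\tilde Z_t^{-b}-\tilde Z_t\big)dt,\qquad\tilde Z_0=z_0 .$$
Then $\underline z\le\tilde Z\le K$. The process $\bar Z^n$ solves the same equation with the extra term $\delta\zeta^n_t\,dt$. By Lemma 4.5 and Gronwall's inequality, $\|\bar Z^n-\tilde Z\|\to0$ in probability.

Define
$$F_t=\int_0^te^{as}\tilde Z_s^{-b}N_s^{-q}\,ds+\Lambda(t,\tilde Z_t,N_t^{-q})-x_0 .$$
By (4.8), $F_T\to0$ in probability. By (3.2), the $dt$ terms in Itô's formula cancel, and the coefficient of $dN$ is bounded away from zero. Lemma 4.6 therefore applies.

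Since $F_0=\Lambda(0,z_0,N_0^{-q})-x_0\to0$, we get $N_0^{-q}\to\lambda^{\bar Z^m}$. Hence $\|N^{-q}-\lambda^{\bar Z^m}\|\to0$ in probability. Gronwall's inequality now gives $\|\tilde Z-\bar Z^m\|\to0$ in probability.

**Part (iii), necessity.** Let $Z\in\mathcal L^m(\boldsymbol\epsilon)$. Apply Lemma 4.6 to
$$F_t=\int_0^te^{as}Z_s^{-b}N_s^{-q}\,ds+N_t^{-q}\Big(\int_t^Te^{as}Z_s^{-b}\,ds+e^{aT}\Big)-x_0 ,$$
whose terminal value tends to zero by (4.8). We obtain $\|N^{-q}-\lambda^Z\|\to0$, and hence $\delta\int_0^t\zeta^n_s\,ds\to D^Z_t$, in probability. The first claim of Lemma 4.5 shows that $D^Z$ is nondecreasing. The second shows that $D^Z_t=0$ for $t<\tau$, and continuity covers $t=\tau$.

**The side bet.** Let $0<s'\le s<T$ and $\kappa=\sqrt{2s'\log n}/s$. Agent $i$ invests $\eta_n$ with exposure $\varphi=\kappa X$ until time $s$, and holds the proceeds in cash afterwards. At time $s$ this account is worth
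$$\frac{\eta_n}{r_n(s')}\,M^i,\qquad M^i=\exp\big(\kappa W^i_s-\kappa^2s/2\big).$$

**Part (iii), sufficiency.** By closedness and Lemma 3.2, it suffices to treat $Z=Z[D]$ with $D$ Lipschitz and zero on $[0,s]$ for some $s\in(\tau,T)$. Choose $s'\in(\tau,s)$ and put $\eta_n=2D_T\,r_n(s')/\delta$. Use the profile of Lemma 4.7, with consumption rate $M^i\dot D_t/\delta$ from the side account. Then
$$\bar C_t=(1-\eta_n/x_0)\lambda^ZZ_t^{-b}\bar R_t+\bar M\dot D_t/\delta .$$
Comparison with (3.1) gives
$$\|\bar Z^n-Z\|\le K\Big(\eta_n+|\bar M-1|+\int_0^T|\bar R_t-e^{\gamma t}|\,dt\Big).$$

The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_iY_i|^{1+u}\le2\sum_i\mathbb E|Y_i|^{1+u}$ for independent centered $Y_i$ and $u\in[0,1]$. It yields
$$\mathbb E|\bar M-1|^{1+u}\le Kn^{-u+u(1+u)s'/s}.$$
The exponent is negative for small $u>0$. Thus $\|\bar Z^n-Z\|\to0$ in probability. By Lemma 4.7, the Nash error is $O(r_n(s'))=o(\epsilon_n)$.

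**Part (ii).** Take $Z=\bar Z^m$, $s=s'=T-1/n$ and $\eta_n=2h\,r_n(s)$, where $h\in(0,1)$ is fixed. Let the side account pay consumption $nhM^i$ on $[s,T]$. This only raises the habit, and only after $T-1/n$. So Lemma 4.7 applies with $\Theta_n=K\int_0^T|\bar R_t-e^{\gamma t}|\,dt$ and constants independent of $h$.

Since $r_n(s)/r_n(T)\to1$, the Nash error is at most $(Kh+o(1))\,r_n(T)$. For small $h$, this is at most $\epsilon_n$ along a subsequence.

It remains to find the limit of $\bar M$. This is the critical case of the random energy model [3, 5], and we include the short computation. Write $M^i=\exp(wG^i-w^2/2)$, where $w=\sqrt{2\log n}$ and the $G^i$ are independent standard normal variables. Then $n\,\mathbb P(G^1>w)\to0$, and
$$\mathbb E[M^1;G^1\le w]=\tfrac12,\qquad\tfrac1n\,\mathbb E[(M^1)^2;G^1\le w]=n\,\mathbb P(G^1>w).$$
Truncation and Chebyshev's inequality give $\bar M\to1/2$ in probability. Therefore $\bar Z^n_T\to\bar Z^m_T+\delta h/2$ in probability. ∎

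**Remark 4.2.** In [4], the controls $\pi$ and $c$ of the multiplicative game are required to be bounded. Theorem 4.2 remains true if this is required within each $n$-player game. Indeed, the deviations $\mathbf u^{*i}$ have uniformly bounded controls. In our examples $\pi=O(\sqrt{\log n})$, and $c$ is bounded for each $n$ because only half of the side account is spent.

Suppose instead that one constant bounds $|\pi|$ and $c$ for all $n$, and that it is large enough to allow $\mathbf u^{*i}$. Then our examples are excluded, and the conclusion of (i) holds for every tolerance. To see this, note that $\mathbb E(C^i_t)^2\le K$. Inequality (4.12) holds for $|C^i-\hat C^i|$ once its first term is replaced by $(C^i+\hat C^i)\mathbf 1_{\{\xi^i<\eta\}}$. Hence $\int_0^T|\zeta^n_t|\,dt\to0$ in probability, which is all that the proof of (i) needs from Lemma 4.5.

## 5 Conclusions

For identical agents with $p\in(0,1)$ and $\theta>0$, the two games of [4] have different limit theories. In the multiplicative game, the order $n^{-1/2}$ lies well inside the range of tolerances that force convergence to the MFE. Without a leverage bound uniform in $n$, that range ends exactly at $\exp(-\theta\sqrt{2T\log n})$. In the linear game, no positive tolerance singles out the MFE, and the set of deterministic limits changes at $n^{p-1}$.

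Several cases remain open. For linear habits, we have not identified the full limit set when $\epsilon_n$ is of exact order $n^{p-1}$ or decays faster than every power of $n$. Outside the convergent regime, we have classified only deterministic limits. Heterogeneous agents, common noise and utilities with $p\le0$ are not treated.
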